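# Exact Finite-Dimensional Koopman Models of Boundary Controlled Semilinear Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based boundary control replaces a parabolic PDE by an ODE for finitely many observables. This paper asks when such a model can be exact. It considers scalar reaction-convection-diffusion equations on an interval, with analytic nonlinearities and a flux input at one end. The model may be any smooth nonlinear control system. The observables may be arbitrary, even nonmeasurable, functions on an open set of continuous states. If the convective flux is affine or absent, a nonconstant exact model exists if and only if the reaction term is affine. Otherwise, an exact model with at least two independent observables exists if and only if the PDE is a viscous Burgers equation with a state-independent source. Both exceptional classes have global bilinear models of arbitrarily high order. The proof shows that every exact lifting is automatically smooth and is computed by an ODE in the spatial variable. Finally, for reaction-diffusion systems with smooth Koopman eigenfunctionals and a nonzero quadratic term at the actuator, the smallest first-order input error of a model with $n$ eigenfunctionals is asymptotic to an explicit multiple of $n^{-3/2}$.

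## I. Introduction

*1) Background and Motivation:* Koopman eigenfunctionals describe an autonomous nonlinear PDE by decoupled linear ODEs (see [2]). Deutscher and Enderes [1] use them for the boundary control of semilinear parabolic systems. The input then multiplies a coefficient that depends on the entire state. Following [3], they approximate this coefficient by an affine function of the retained eigenfunctionals and obtain a bilinear model. Their assignment of closed-loop eigenfunctionals [1, Th. 3] assumes that this approximation is exact. They expect exactness to be rare, but do not identify when it occurs. This raises the question of which PDEs have an exact model, and whether other observables or a more general model class would enlarge the list.

For finite-dimensional systems, exact linear Koopman embeddings are characterized in [4], [5]. Recently, [6] showed that a bilinear embedding requires the drift and input vector fields to generate a finite-dimensional Lie algebra. These results concern liftings from which the state can be recovered, whereas a finite-dimensional lifting of a PDE discards almost all of the state. Moreover, a boundary input acts through a Dirac distribution, so the relevant brackets are in general undefined. A related nonexistence theorem, for a linear parabolic equation with multiplicative input, is known from nonlinear filtering (see [7]). On the positive side, the Hopf-Cole transformation yields the Koopman eigenfunctionals of the uncontrolled Burgers equation (see [2], [8], [9]).

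*2) Contribution:* This paper answers the question for scalar equations with analytic nonlinearities in one space dimension. For the class in [1], no nonlinear equation has a nonconstant exact finite-dimensional model on any open set of continuous states. This holds for every choice of observables and every smooth model. If nonlinear convection is admitted, the Burgers equation with a state-independent source is the only further equation having an exact model with two or more independent observables.

The main step is a structure theorem. Null controllability forces the lifting to be smooth. Unique continuation, applied to a determinant formed from its Hessian, then forces it to be the endpoint map of an ODE in space. Such ODEs are the *pseudopotentials* of Wahlquist and Estabrook [10], and the final bracket calculation is of a type familiar from that theory (see [11], [12]). There the spatial ODE is an ansatz, while here it is derived from exactness alone. The controllability argument uses the established time-iteration technique (see [13]). Assuming smooth eigenfunctionals, the paper also computes the smallest first-order input error of the models in [1].

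*3) Organization:* Sec. II defines exact models and collects the required tools. Sec. III establishes the regularity of the lifting, and Sec. IV its spatial structure. The classification is proved in Sec. V and the error asymptotics in Sec. VI. Two examples follow in Sec. VII.

## II. Problem Formulation

*1) Parabolic System:* Consider
$$\dot x=J'+f(z,x),\quad J=x'+h(x),\qquad J(0,t)=0,\quad J(1,t)=u(t) \tag{1}$$
for $z\in[0,1]$, where primes denote $z$-derivatives. The system in [1] is the case $h=0$, after time is rescaled and the linear reaction term is absorbed into $f$.

**Assumption 1 (Analyticity).** There is a complex neighborhood $\mathcal N$ of $\mathbb R$ on which $h$ is holomorphic. The function $f$ is continuous on $[0,1]\times\mathcal N$ and holomorphic in $x$. Both are real for real arguments.

The state space is $\mathbb X=C([0,1],\mathbb R)$ with the supremum norm, and inputs belong to $L^\infty$. Solutions are mild solutions defined by the Neumann heat kernel. By the contraction principle, for short times they depend holomorphically and boundedly on $(x(0),u)$ in complex $L^\infty$-balls around $(x_*,0)$, $x_*\in\mathbb X$. They are continuous for $t>0$.

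A solution with $u=0$ is called *free* and is written $S_tx$. A state is *compatible* if it is $C^2$ and $J(0)=J(1)=0$. By standard parabolic regularity (see [14]), free solutions are *classical* for $t>0$, i.e., $\dot x,x',x''$ are continuous. For compatible initial states, $x'$ is continuous up to $t=0$.

*2) Exact Models:* Let $U\subset\mathbb X$ be nonempty, open and connected, and let $\mathcal O\subset\mathbb R^n$ be open. Take an arbitrary map $\Pi:U\to\mathcal O$, the *lifting*, and $F\in C^\infty(\mathcal O\times\mathbb R,\mathbb R^n)$. The pair $(\Pi,F)$ is an *exact model* if, for some $\bar u>0$, the function $w(t)=\Pi(x(t))$ solves
$$\dot w=F(w,u) \tag{2}$$
along every solution of (1) that stays in $U$ and has $|u|\le\bar u$. The model is *bilinear* if $F$ is affine in each of $w$ and $u$. The local flow of $F(\cdot,0)$ is denoted by $\Phi_t$.

*3) Auxiliary Results:* Three known facts are used.

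**(F1) Fundamental solution.** For bounded coefficients $\beta(t,z)$ and $c(t,z)$, let $L=\partial_z^2-\beta\partial_z+c$. Duhamel iteration from the Neumann heat kernel gives the fundamental solution $G(t,z;s,\eta)$, $t<s$, of $\partial_t+L$ with Neumann conditions. The functions $G$ and $\partial_zG$ are continuous, and
$$|\partial_z^jG|\le C(s-t)^{-(1+j)/2}e^{-(z-\eta)^2/(C(s-t))},\qquad j=0,1. \tag{3}$$
For fixed $t<s$, they depend analytically on $(\beta,c)\in L^\infty$ in the supremum norm. The local $W^{2,1}_\varrho$-estimates, $1<\varrho<\infty$, of [14, Ch. IV] apply to $G$ in $(t,z)$ up to the boundary.

**(F2) Null controllability** [15]. Consider the heat equation on an interval with bounded first- and zeroth-order coefficients, Robin conditions with bounded coefficients, and a control on an open subinterval. Every initial state $y_0\in L^2$ can be steered to zero in time $\tau\le1$ by a control of $L^2$-norm at most $e^{C/\tau}\|y_0\|_{L^2}$. The constant depends only on the intervals and the coefficient bounds. The control of minimal norm is linear in $y_0$.

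**(F3) Unique continuation** [16]. Let $D\subset\mathbb R^d$ be open and connected. Suppose that $v\in W^{2,1}_{2,\rm loc}((t_1,t_2)\times D)$ satisfies $|\partial_tv+\Delta v|\le C(|v|+|\nabla v|)$. If $v$ vanishes on $(t_1,t_2)\times D_0$ for a nonempty open set $D_0\subset D$, then $v=0$.

## III. Regularity of the Lifting

Nearby states can be steered to a common state. Running (2) backwards from there recovers the lifting, which leads to the first lemma.

**Lemma 1 (Automatic smoothness).** *The lifting of an exact model is $C^\infty$ on $U$.*

*Proof:* Let $\bar x$ be a free solution in $U$ that is classical on a short closed interval $[0,T]$. The linearization along $\bar x$ is
$$\dot y=(y'+\beta y)'+cy,\qquad (y'+\beta y)(0)=0,\quad (y'+\beta y)(1)=u, \tag{4}$$
with $\beta=h_x(\bar x)$ and $c=f_x(\cdot,\bar x)$.

On any time interval of length $\tau$, system (4) has a linear null control operator $\mathbb X\to L^\infty$ of norm at most $e^{C/\tau}$. To construct it, use $u=0$ on the first half of the interval. The resulting state lies in $W^{3/2,4}$, the trace space of $W^{2,1}_4$, with a bound polynomial in $1/\tau$. Extend this state linearly and boundedly to $(0,2)$, and reflect $\beta$ and $c$ at $z=1$. Since $\beta'$ is bounded, (F2) applies with a control in $(3/2,2)$. Take the flux at $z=1$ as $u$. Interior $W^{2,1}_4$-estimates bound it in $L^\infty$ as claimed.

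Set $t_m=T(1-1/m)$ for $m\ge1$. On $[t_m,t_{m+1}]$, apply to the nonlinear system the linear null control $u_m$ for $e_m=x(t_m)-\bar x(t_m)$, allowing complex values. Put $d_m=\|e_m\|_\infty+\|u_m\|_\infty$.

The solution maps are holomorphic and bounded on balls whose radius is independent of $m$. Hence $\|x-\bar x\|_\infty\le Cd_m$ on this interval. The linear part of $e_{m+1}$ vanishes, so $\|e_{m+1}\|_\infty\le Cd_m^2$. It follows that $d_{m+1}\le e^{C_1m^2}d_m^2$ and therefore
$$d_m\le(C_2d_1)^{2^{m-1}},\qquad C_2=\exp\Big(C_1\sum_{m\ge1}m^22^{-m}\Big).$$

For $x(0)$ near $\bar x(0)$, the concatenated control $u[x(0)]\in L^\infty(0,T)$ is thus a uniform limit of holomorphic maps, and so is holomorphic. For real $x(0)$ it is real and small, the solution stays in $U$, and $x(T)=\bar x(T)$. By exactness, $\Pi(x(0))$ is the value at time $0$ of the solution of
$$\dot w=F(w,u[x(0)]),\qquad w(T)=\Pi(\bar x(T)).$$
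This value depends smoothly on the input. Hence $\Pi$ is smooth near $\bar x(0)$.

For any $x_*\in U$, this applies to $\bar x(0)=S_tx_*$ with small $t>0$. The identity $\Pi=\Phi_{-t}\circ\Pi\circ S_t$ then gives smoothness near $x_*$. ∎

The *rank* of an exact model is now defined as $\max_{x\in U}\operatorname{rank}D\Pi(x)$. It is zero exactly when $\Pi$ is constant. The next lemma extends the lifting to discontinuous states, so that states can later be cut and pasted.

**Lemma 2 (Functional derivative).** *Let $\Pi$ be smooth and satisfy (2) along free solutions, and let $x_*\in U$. Then $\Pi$ extends smoothly to a ball $B\subset L^\infty$ around $x_*$, on which*
$$D\Pi(x)k=\int_0^1p[x](z)k(z)\,dz$$
*for a smooth map $p:B\to C^1([0,1],\mathbb R^n)$. Every compatible $x\in B$ satisfies*
$$\int_0^1\big(p[x]f(z,x)-p[x]'J\big)\,dz=F(\Pi(x),0). \tag{5}$$

*Proof:* Choose $T$ and $B$ so small that free solutions from $B$ stay close to $x_*$ on $(0,T]$. Define
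$$\Pi_t=\Phi_{-T}\circ\Pi\circ S_{T-t}.$$
On continuous states, $\Pi_t=\Phi_{-t}\circ\Pi$. Thus $\Pi_0$ is the required extension.

For a free solution $x(t)$ from $B$, take $\beta=h_x(x)$ and $c=f_x(\cdot,x)$ in (F1). By duality, $G$ is also the solution kernel of (4). The functional derivative of $\Pi_t$ at $x(t)$ is therefore
$$p(t,z)=D\Pi_T(x(T))\,G(t,z;T,\cdot),\qquad t<T. \tag{6}$$
Each component solves $(\partial_t+L)p=0$ with Neumann conditions. By (F1), $p[x(0)]=p(0,\cdot)$ depends smoothly on $x(0)$ in $C^1$.

For a compatible initial state, the chain rule and an integration by parts give (5) at $x(t)$, $t>0$. Letting $t\to0$ completes the proof. ∎

## IV. Spatial Structure of Exact Models

Exactness makes $p[x](1)$ a function of $\Pi(x)$. The following lemma propagates this property from the actuator into the interval.

**Lemma 3 (Spatial causality).** *Consider an exact model, a state $x\in B$ and a point $z\in(0,1]$. Suppose that $D\Pi(x)$ maps the $L^\infty$-functions supported in $[0,z]$ onto $\mathbb R^n$. If $k$ is such a function and $D\Pi(x)k=0$, then $(Dp[x]k)(z)=0$.*

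*Proof:* Let $x(t)$ be the free solution from $x$. Differentiating (1) twice with respect to the initial state shows that $D^2\Pi_t(x(t))$ has the kernel
$$\begin{aligned}K(t,z,\zeta)={}&D^2\Pi_T(x(T))\big[G(t,z;T,\cdot),G(t,\zeta;T,\cdot)\big]\\&+\int_t^T\!\!\int_0^1\sigma(s,\eta)\,G(t,z;s,\eta)G(t,\zeta;s,\eta)\,d\eta\,ds,\end{aligned} \tag{7}$$
where $\sigma=f_{xx}p-h_{xx}p'$. By (3) and (6), $\sigma$ is integrable, and it is bounded away from $s=T$. Also, the $\eta$-integral of the product of the two kernels is $O((s-t)^{-1/2})$. Hence $K$ is continuous on $[0,T)\times[0,1]^2$.

Off the diagonal $z=\zeta$, the kernel is locally in $W^{2,1}_\varrho$ up to $z=1$ and satisfies
$$(\partial_t+L_z+L_\zeta)K=0,\qquad \partial_zK(t,1,\zeta)=0. \tag{8}$$
Indeed, each product under the integral in (7) solves (8) for $t<s$. By (3), it is bounded by $C(s-t)^{-1}e^{-(z-\zeta)^2/(C(s-t))}$. Its extension by zero to $t\ge s$ is therefore a solution off the diagonal, with local bounds uniform in $(s,\eta)$. The first term in (7) is a locally uniform limit of finite sums of such products, as piecewise linear interpolation of its two arguments shows. The local estimates now give (8).

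Exactness supplies a second boundary condition. Start (1) at a time $t\in(0,T)$ from a state $\hat x\in\mathbb X$ near $x(t)$. Differentiate the value of $\Pi_T$ at the final state with respect to the input, at $u=0$ and in the direction $v$. By (4), the result is $\int_t^Tp(s,1)v(s)\,ds$, with $p$ computed along the free solution from $\hat x$. By (2), it also equals
$$\int_t^T\theta(s,\Pi_t(\hat x))v(s)\,ds,\qquad \theta(s,w)=D\Phi_{-s}(\Phi_sw)F_u(\Phi_sw,0).$$
Thus $p(t,1)=\theta(t,\Pi_t(\hat x))$. Differentiation with respect to $\hat x$ yields
$$K(t,1,\zeta)=\theta_w\big(t,\Pi_t(x(t))\big)\,p(t,\zeta). \tag{9}$$

For each component $K_i$, form the determinant
$$\Omega(t,z,\zeta_0,\dots,\zeta_n)=\det\begin{bmatrix}K_i(t,z,\zeta_0)&\cdots&K_i(t,z,\zeta_n)\\ p(t,\zeta_0)&\cdots&p(t,\zeta_n)\end{bmatrix}.$$
Every term of its expansion is a product of solutions in distinct spatial variables. Consequently,
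$$\Big(\partial_t+L_z+\sum_jL_{\zeta_j}\Big)\Omega=0$$
in the convex region where $0<\zeta_j<z<1$ for all $j$. At $z=1$, (9) gives $\Omega=0$ and (8) gives $\partial_z\Omega=0$. Extend $\Omega$ by zero to $1<z<2$ and apply (F3). It follows that $\Omega=0$ in this region, and by continuity on its closure at $t=0$.

Choose $k_1,\dots,k_n$ supported in $[0,z]$ such that the vectors $D\Pi(x)k_j$ form a basis. Integrating $\Omega(0,z,\cdot)$ against $k(\zeta_0)k_1(\zeta_1)\cdots k_n(\zeta_n)$ gives
$$(Dp_i[x]k)(z)\,\det[D\Pi(x)k_1,\dots,D\Pi(x)k_n]=0,$$
which proves the claim. ∎

To apply Lemma 3 for arbitrarily small $z$, a suitable base point is needed.

**Lemma 4 (Base point).** *If $D\Pi(x_*)$ is onto, then $B$ contains a compatible state $x_0$ such that the components of $p[x_0]$ are linearly independent on every subinterval of $[0,1]$.*

*Proof:* Along the free solution from $x_*$, put
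$$Q(t,\zeta)=\det[p(t,\zeta_1),\dots,p(t,\zeta_n)].$$
This function solves $(\partial_t+\sum_jL_{\zeta_j})Q=0$ on $(0,1)^n$, and $Q(t,\cdot)\not\equiv0$ for all small $t$. Let $I$ be an interval with rational endpoints. The small times $t>0$ at which $Q(t,\cdot)$ vanishes on $I^n$ form a closed set, which has empty interior by (F3). Baire's theorem provides a time $t$ outside all these sets. Since $p(t,\cdot)=D\Phi_{-t}\,p[S_tx_*]$, the state $x_0=S_tx_*$ has the required property. ∎

From now on, let $f_0,J_0,\beta,c$ be the values of $f,J,h_x,f_x$ at $x_0$, and set $w_0=\Pi(x_0)$. Introduce the Taylor remainders
$$\tilde h(z,\xi)=h(x_0+\xi)-h(x_0)-\beta\xi,\qquad \tilde f(z,\xi)=f(z,x_0+\xi)-f_0-c\xi.$$
For vector fields in $w$, write $[V,Z]=Z_wV-V_wZ$. The next theorem shows that the lifting is computed by a single sweep towards the actuator.

**Theorem 1 (Spatial realization).** *Consider an exact model with $x_0$ as in Lemma 4, and let $0<\alpha<1$. There are smooth vector fields $V(z,\cdot)$ and $W(z,\cdot)$, $\alpha\le z\le1$, on a ball around $w_0$, with $V(z,w_0)=p[x_0](z)$. Together with all $w$-derivatives, $V$ is $C^2$ and $W$ is $C^1$ in $z$. For small $y\in L^\infty$, one has $\Pi(x_0+y)=w(1)$, where*
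$$w'=y(z)V(z,w),\qquad w(\alpha)=\Pi(x_0+1_{[0,\alpha]}y). \tag{10}$$
*Moreover, for all small $\xi\in\mathbb R$,*
$$W'=f_0V-J_0V', \tag{11}$$
$$[V,W]=V''-\beta V'+cV, \tag{12}$$
$$\xi^2[V,V']=\tilde h(z,\xi)V'-\tilde f(z,\xi)V. \tag{13}$$

*Proof:* By Lemma 4, there are $k_1,\dots,k_n\in C_c^\infty(0,\alpha)$ such that the vectors $D\Pi(x_0)k_j$ form a basis. For small $y$ and $w$ near $w_0$, the implicit function theorem gives a locally unique state
$$X(w,y)\in x_0+y+\operatorname{span}\{k_j\}\quad\text{with}\quad\Pi(X(w,y))=w.$$
Define $V(z,w)=p[X(w,0)](z)$.

Let $y$ be supported in $[0,z]$ with $z\ge\alpha$. The tangent of the curve $\tau\mapsto X(w,\tau y)$ is supported in $[0,z]$ and belongs to $\ker D\Pi$. By Lemma 3, $p[\cdot](z)$ is constant along this curve. Hence, for $x$ near $x_0$,
$$p[x](z)=V(z,\Pi(x))\quad\text{if }x=x_0\text{ on }(z,1]. \tag{14}$$

For general small $y$, put $x^z=x_0+1_{[0,z]}y$ and $w(z)=\Pi(x^z)$. On the segment from $x^z$ to $x^{z+\epsilon}$, the lifting changes by $O(\epsilon)$. Applying (14) at $z+\epsilon$ and using the $C^1$-bound for $p$ gives
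$$w(z+\epsilon)-w(z)=V(z,w(z))\int_z^{z+\epsilon}y\,d\zeta+O(\epsilon^2).$$
This proves (10).

Let $M(z)=\partial w(1)/\partial w(z)$ be the transition matrix, so that $M'=-yMV_w$ and $M(1)=I$. For any $C^1$-field $Z(z,w)$,
$$\frac{d}{dz}\big(M\,Z(z,w(z))\big)=M\big(Z'+y[V,Z]\big). \tag{15}$$
Differentiating (10) with respect to $x=x_0+y$ gives
$$p[x]=M(\alpha)\,p[x^\alpha]\ \text{ on }[0,\alpha],\qquad p[x]=MV\ \text{ on }[\alpha,1].$$
By (15), $p[x]'=MV'$ on $[\alpha,1]$.

Define $W$ by (11) and $W(1,\cdot)=F(\cdot,0)$. Consider the compatible states $x=X(w_\alpha,0)+y$, where $y\in C_c^\infty(\alpha,1)$ is small and $w_\alpha$ is near $w_0$. For $y=0$, (5) shows that the part of its integral over $[0,\alpha]$ equals $W(\alpha,w_\alpha)$. For general $y$, (5) therefore reads
$$M(\alpha)W(\alpha,w_\alpha)+\int_\alpha^1M(fV-JV')\,dz=W(1,w(1)).$$
With (11) and (15), this becomes
$$\int_\alpha^1M\big((f-f_0)V-(J-J_0)V'-y[V,W]\big)\,dz=0. \tag{16}$$

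Linearizing (16) at $y=0$ gives (12) in the sense of distributions, for each fixed $w_\alpha$. All terms of (12) other than $V''$ are continuous together with their $w$-derivatives. This proves the stated regularity.

Now insert $f-f_0=cy+\tilde f$ and $J-J_0=y'+\beta y+\tilde h$ into (16). Integrating the $y'$-term by parts with (15), and then using (12), leaves
$$\int_\alpha^1M\big(\tilde f(z,y)V-\tilde h(z,y)V'+y^2[V,V']\big)\,dz=0.$$
No derivative of $y$ remains, so bounded approximation permits $y=\xi1_{(z,z+\epsilon)}$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives (13). ∎

## V. Classification of Exact Models

It remains to determine when (11)–(13) are consistent with the Jacobi identity.

**Theorem 2 (Classification).** *Let Assumption 1 hold.*

1. *If $h$ is affine, then (1) has a nonconstant exact model on some $U$ if and only if $f(z,\cdot)$ is affine for every $z$.*
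2. *If $h$ is not affine, then (1) has an exact model of rank at least two on some $U$ if and only if $h$ is a quadratic polynomial and $f$ is independent of $x$.*

*When these conditions hold, there are exact bilinear models of arbitrarily high rank on $U=\mathbb X$.*

*Proof:* For necessity, choose a point of maximal rank. Near it, some components of $\Pi$ form a submersion, and the others are smooth functions of these by the constant rank theorem. The selected components form an exact model. One may thus assume that the rank is $n$, where $n\ge1$ in case 1 and $n\ge2$ in case 2. Apply Theorem 1 with an arbitrary $\alpha$.

By Lemma 4, $V(z,w_0)\ne0$ on a dense open subset of $(\alpha,1)$. In case 2, $V(z,w_0)$ and $V'(z,w_0)$ are even linearly independent on a dense open subset. Otherwise $p[x_0]$ would have a constant direction on some interval, contrary to Lemma 4. Let $I$ be an interval in the respective subset.

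Comparing powers of $\xi$ in (13) gives $\tilde h=r\xi^2$ and $\tilde f=q(z)\xi^2$ on $I$. By analyticity, $h$ and $f(z,\cdot)$, $z\in I$, are polynomials of degree at most two. In particular, $r$ is constant, with $r=0$ in case 1 and $r\neq0$ in case 2.

All spans below are taken over $\mathbb R$, at fixed $z$, in the Lie algebra of vector fields. Set
$$E=[V,V']=rV'-qV,\qquad P=[V,W],\qquad AZ=[V,Z]-rZ.$$
Both $E$ and $P$ are $C^1$ in $z$. Since $V\neq0$, so is $q$. Moreover,
$$AV=-rV,\qquad AV'=-qV,\qquad AE=0. \tag{17}$$
Differentiating the middle identity gives $AV''=-q'V-qV'$. With (12), this yields
$$AP=-qV'+\kappa V,\qquad\kappa=-q'+\beta q-rc. \tag{18}$$
In particular, $\kappa$ is $C^1$.

Apply the derivation $[\,\cdot\,,W]$ to $AV'=-qV$. The result is $A[V',W]=[V',P]-qP$. By (11), $P'=[V',W]-J_0E$, so (17) gives
$$AP'=[V',P]-qP.$$
Differentiate (18), and insert this identity and (12). One obtains
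$$[V',P]=\mu V'+\nu V,\qquad\mu=-q'-\tfrac12rc,\quad\nu=\tfrac12(qc+\kappa'). \tag{19}$$
By (18) and (19), the Jacobi identity $[E,P]=[V,[V',P]]-[V',[V,P]]$ now takes the form
$$2r[V',P]-qrP+q^2V'-q\kappa V=(\mu+\kappa)E. \tag{20}$$

In case 1, (20) shows that $q^2V'$ is a multiple of $V$. Taking the bracket with $V$ gives $0=q^2E=-q^3V$. Hence $q=0$, and $f(z,\cdot)$ is affine on $I$.

In case 2, suppose that $q(z)\ne0$. Then (19) and (20) imply $P\in\operatorname{span}\{V,V'\}$, so $AP\in\operatorname{span}\{V\}$ by (17). This contradicts (18). Hence $q=0$ on $I$, and therefore $\kappa=-rc$ and $\mu=-rc/2$. Comparing the coefficients of $V'$ in (20) gives $\mu=\kappa$, so $c=0$. Thus $f(z,\cdot)$ is constant on $I$.

In both cases the conclusion extends to $[0,1]$, because $f$ is continuous, the intervals $I$ have dense union in $(\alpha,1)$, and $\alpha$ is arbitrary.

For sufficiency, first let $h=h_1x+h_0$ and $f=c(z)x+f(z,0)$. Take the Neumann eigenpairs $(\mu_j,\psi_j)$ of the Sturm-Liouville operator $\partial_z^2-h_1\partial_z+c$. Then $w_j=\int_0^1\psi_jx\,dz$ satisfies
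$$\dot w_j=\mu_jw_j+\text{const}+\psi_j(1)u,$$
and these functionals are independent.

Next let $h=rx^2+h_1x+h_0$ with $r\ne0$, and let $f=f(z)$. The Hopf-Cole variable $v(z)=\exp(-r\int_z^1x\,d\zeta)$ satisfies
$$\dot v=v''+h_1v'+(d(z)-ru)v,\qquad v(1)=1,\qquad d(z)=r\Big(h_0-\int_z^1f\,d\zeta\Big).$$
Take the Dirichlet eigenpairs $(\mu_j,\psi_j)$ of $\partial_z^2-h_1\partial_z+d$. Then $w_*=v(0)$ and $w_j=\int_0^1\psi_jv\,dz$ satisfy
$$\begin{aligned}\dot w_*&=-r\Big(u+\int_0^1f\,dz\Big)w_*,\\ \dot w_j&=\mu_jw_j+\psi_j'(0)w_*-\psi_j'(1)-ruw_j.\end{aligned} \tag{21}$$
These identities hold for classical solutions and extend to mild solutions by approximation. The variations of $v$ are all $C^1$-functions vanishing at $z=1$. Hence $(w_*,w_1,\dots,w_m)$ has rank $m+1$ for every $m$. ∎

**Remark 1.** If the nonlinearity in [1] is not identically zero, the errors $e_x$ and $e_u$ of that paper cannot both vanish on an open set of continuous states, unless the lifting is locally constant there. The hypothesis of [1, Th. 3] therefore confines it to linear equations. Neither a larger dictionary nor a nonlinear latent model changes this. Stability results that allow model errors, such as [1, Th. 4], do not use this hypothesis. ◁

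**Remark 2.** The rank condition in case 2 cannot be dropped. For $f=cx$ with constant $c$ and any $h$, the mass $w=\int_0^1x\,dz$ satisfies $\dot w=cw+u$. The obstruction in Theorem 2 is caused by the input, since every Koopman eigenfunctional gives an exact model of the free dynamics. ◁

## VI. Optimal Bilinearization Error

Since an error is unavoidable, its size is of interest. Let $h=0$ and $f(z,0)=0$. Denote the Neumann eigenvalues of $\mathcal A=\partial_z^2+f_x(z,0)$ by $\lambda_1>\lambda_2>\cdots$. The corresponding orthonormal eigenfunctions $\phi_j$ are normalized by $\phi_j(1)>0$. As in [1], smooth eigenfunctionals are assumed to exist.

**Assumption 2 (Eigenfunctionals).** For each $j$ there is a smooth functional $\varphi_j$ near $0\in\mathbb X$ with $\varphi_j[0]=0$, $D\varphi_j[0]=\langle\cdot,\phi_j\rangle$ and $\varphi_j[S_tx]=e^{\lambda_jt}\varphi_j[x]$.

The controlled dynamics are $\dot\varphi_i=\lambda_i\varphi_i+g_i[x]u$, where $g_i[x]$ is the functional derivative of $\varphi_i$ evaluated at $z=1$ (see [1]). The smallest first-order error in replacing $g_i$ by a function of $n$ eigenfunctionals is
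$$\varepsilon_{i,n}=\inf_{\gamma\in C^1(\mathbb R^n)}\ \sup_{x\in\mathbb X,\ \|x\|_{L^2}\le1}\ \limsup_{s\to0}\frac{|g_i[sx]-\gamma(\varphi_1[sx],\dots,\varphi_n[sx])|}{|s|}.$$

**Theorem 3 (Error asymptotics).** *Let $h=0$ and $f(\cdot,0)=0$, and let Assumptions 1 and 2 hold. The infimum is attained by an affine $\gamma$, i.e., by a bilinear model. For each fixed $i$,*
$$\lim_{n\to\infty}n^{3/2}\varepsilon_{i,n}=\frac{|f_{xx}(1,0)|\,\phi_i(1)}{\sqrt6\,\pi^2}.$$

*Proof:* Apply Lemma 2 to $\Pi=\varphi_i$, and set $R_j=Dp[0]\phi_j$ and $N_{ij}=Dg_i[0]\phi_j=R_j(1)$. Differentiating (5) at zero in the directions $\phi_j$ and $\phi_l$ gives
$$(\lambda_i-\lambda_j-\lambda_l)\langle R_j,\phi_l\rangle=\langle f_{xx}(\cdot,0)\phi_i\phi_j,\phi_l\rangle. \tag{22}$$
For large $j$, this means $R_j=(\lambda_i-\lambda_j-\mathcal A)^{-1}(f_{xx}(\cdot,0)\phi_i\phi_j)$. The Green's function of this resolvent yields
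$$N_{ij}=\int_0^1\frac{\chi(\zeta)}{\chi'(1)}f_{xx}(\zeta,0)\phi_i(\zeta)\phi_j(\zeta)\,d\zeta,$$
where $\chi''+f_x(\cdot,0)\chi=(\lambda_i-\lambda_j)\chi$, $\chi(0)=1$ and $\chi'(0)=0$.

With $\omega=(j-1)\pi$, the standard Sturm-Liouville asymptotics are
$$\lambda_j=-\omega^2+O(1),\qquad\phi_j(\zeta)=\sqrt2\cos\omega(1-\zeta)+O(\omega^{-1}),$$
$$\chi(\zeta)=\cosh\omega\zeta+O(\omega^{-1}e^{\omega\zeta}),\qquad\chi'(1)=\omega\sinh\omega+O(e^\omega).$$
Substituting $\zeta=1-s/\omega$ and using dominated convergence gives
$$\omega^2N_{ij}\to\sqrt2\,f_{xx}(1,0)\phi_i(1)\int_0^\infty e^{-s}\cos s\,ds=\frac{f_{xx}(1,0)\phi_i(1)}{\sqrt2}. \tag{23}$$

In particular, $(N_{ij})_j$ is square summable. Since the $\phi_j$ span a dense subspace of $\mathbb X$, it follows that $Dg_i[0]=\langle\cdot,\sum_jN_{ij}\phi_j\rangle$. A finite error requires $\gamma(0)=g_i[0]$. The supremum then equals
$$\Big\|\sum_jN_{ij}\phi_j-\sum_{j\le n}\partial_j\gamma(0)\phi_j\Big\|_{L^2}.$$
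It is minimized by $\gamma(w)=g_i[0]+\sum_{j\le n}N_{ij}w_j$, so that
$$\varepsilon_{i,n}^2=\sum_{j>n}N_{ij}^2. \tag{24}$$
The claim follows from (23) and $\sum_{m\ge n}m^{-4}\sim1/(3n^3)$. ∎

## VII. Examples

*1) Reaction-Diffusion System:* The example in [1] has $h=0$ and $f=\frac12x+\frac12x^2$. By Theorem 2, it has no nonconstant exact model of any order. Here $\lambda_j=\frac12-(j-1)^2\pi^2$ and $\phi_1=1$. Under Assumption 2, (22) gives
$$N_{11}=-2,\qquad N_{1j}=\frac{\sqrt2}{2\pi^2(j-1)^2-1/2},\quad j\ge2.$$
For the unstable mode, whose nominal input coefficient is $g_1[0]=1$, (24) yields $\varepsilon_{1,1}\approx0.076$ and $\varepsilon_{1,2}\approx0.021$. The error for the order $n=2$ used in [1] is thus small, but no choice of a $C^1$-function $\gamma$ reduces it.

*2) Burgers Equation:* For $h=x^2$ and $f=0$, let $v(z)=\exp(-\int_z^1x\,d\zeta)$ and
$$\varphi_j[x]=\int_0^1\big(v(z)-z-(1-z)v(0)\big)\sin(j\pi z)\,dz.$$
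Then (21) gives
$$\dot\varphi_j=-j^2\pi^2\varphi_j+\Big(\frac{(-1)^j}{j\pi}-\varphi_j\Big)u,\qquad j\ge1.$$
These eigenfunctionals satisfy a bilinear model of the form used in [1], with $N=-I$. The model is exact for all states and every truncation order.

## VIII. Concluding Remarks

Within the class (1), exact models of rank two or more occur only for affine equations and for the Burgers equation with a state-independent source. The classification concerns liftings of the instantaneous state that are exact on an open set and retain the original input. Models of rank one in the presence of nonlinear convection were not classified. It also remains open which liftings become exact after a feedback transformation of the input. For coupled parabolic systems, an analogue of Theorem 1 could lead to further exact models through known zero-curvature representations.
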